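# Limits of the projection technique for graph partitioning with unequal block sizes

Claude

*Autonomous unpublished manuscript*

Rendl and Wolkowicz bound the uncut weight of a graph partition by optimizing over matrices with orthogonal columns and prescribed row and column sums. For equal block sizes, eigenvalues solve this relaxation. We construct nearly equal sizes, with a large but fixed number of blocks, for which no semidefinite program of any size represents its value as a function of the edge weights. When the number of blocks is part of the input and the weights are written in binary, the value is NP-hard to compute. Both results persist under the best diagonal perturbation.

## 1. Introduction

Consider an undirected graph on $n$ nodes with nonnegative edge weights and no loops, and let $\mathcal A$ be the cone of weighted adjacency matrices of such graphs. The nodes are to be divided into $k$ blocks of sizes $m_1\ge\dots\ge m_k$ so that as much weight as possible stays inside the blocks. Write $M=\operatorname{diag}(m)$, and let $u\in\mathbb R^n$ and $u_k\in\mathbb R^k$ be vectors of ones. Rendl and Wolkowicz [13] introduced the upper bound

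$$RW(A)=\max\{\tfrac12\operatorname{tr}X^TAX:\ Xu_k=u,\ X^Tu=m,\ X^TX=M\}.\tag{1}$$

We use this notation for every symmetric $A$. Loops of total weight zero do not change the value of a partition, so (1) can be strengthened to

$$RW^*(A)=\inf\{RW(A+\operatorname{diag}(d)):\ u^Td=0\}.\tag{2}$$

The projection technique of [13] eliminates the linear constraints in (1), at the price of a linear term in the objective. It gives the exact value of (1) for equal sizes, for regular graphs and for $k=2$ [13, corollaries 4.1–4.3]. For general data, that paper either estimates the linear term separately or removes it by one particular $d$ [13, theorems 4.1 and 5.1].

In the three exact cases the value has a *semidefinite representation*: its epigraph is a projection of the solution set of a linear matrix inequality [1,14]. This notion covers every formula that minimizes, over auxiliary variables, sums of largest eigenvalues of matrices affine in $A$ and in those variables. We ask whether such a formula exists for all $m$.

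It does not. For each $N$ we give nearly equal sizes, with $k$ polynomial in $N$, for which both bounds reproduce

$$\operatorname{box}(\Theta)=\max\{y^T\Theta y:\ y\in[0,1]^N\}$$

to any accuracy, up to an affine term. The edge weights are affine in $\Theta$, and $n$ and $m$ stay fixed as the error tends to zero. This has two consequences.

- For every sufficiently large $k$ divisible by 4, there are sizes for which neither $RW$ nor $RW^*$ has a semidefinite representation. No complexity assumption is involved.
- For integer weights written in binary, both bounds are NP-hard to compute within additive error 1. For each fixed $\delta>0$, this holds even if $k\le n^\delta$ and $m_1-m_k\le n^\delta$.

Section 2 collects tools. Section 3 fixes the sizes and projects (1) a second time. Section 4 finds a special class of quadratic programs inside the projected problem, and section 5 shows that this class reproduces $\operatorname{box}$. Section 6 turns the data into a graph on which diagonal perturbations gain nothing. The main results are proved in section 7.

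### 1.1. EARLIER WORK

The projection originates in work of Hadley, Rendl and Wolkowicz [9] on the quadratic assignment problem (QAP). Without a linear term, the orthogonal relaxation has an exact semidefinite dual [2]. Wolkowicz [17] showed that a linear term can create a gap for this dual, which does not exclude other representations. Semidefinite relaxations of graph partitioning are studied in [10,18]. General quadratic optimization under orthogonality constraints is NP-hard [11], as is the unbalanced Procrustes problem [16].

The closest result is due to Chen and Xia [5]. They prove that optimizing $\operatorname{tr}CZBZ^T+2c^TZb$ over orthogonal $Z$ is NP-hard when $C,B,c,b$ are all part of the input, and deduce the same for the QAP relaxation of [9]. Their proof uses blocks of order three with an interval of optimal states, inverse-square interactions between blocks, and clusters with alternating finite-difference weights. Sections 4 and 5 use versions of these three devices.

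Their theorem does not cover graph partitioning, where $B$ and $b$ are determined by integers summing to $n$. Here we fix $B$ and $b$ in advance and put all information in the graph. We also encode continuous variables, affinely and to unlimited accuracy in fixed dimension, which is what rules out semidefinite representations. Finally, we include the minimization in (2).

Convex semialgebraic sets without semidefinite representations were first found by Scheiderer [15]. We use the later example of Bodirsky, Kummer and Thom [3].

## 2. Preliminaries

Matrix norms are Frobenius norms. Fix a partition with incidence matrix $X_0$, and put $T_0=X_0X_0^T$.

**LEMMA 2.1**

The matrices $XX^T$ with $X$ feasible in (1) form the set

$$\mathcal T=\{QT_0Q^T:\ Q^TQ=I,\ Qu=u\}.$$

Thus $2RW(A)=\max\{\operatorname{tr}AT:T\in\mathcal T\}$.

*Proof*

If $X^TX=X_0^TX_0$, then $X=QX_0$ with $Q$ orthogonal, and $Qu=Xu_k=u$. Conversely, every such $QX_0$ is feasible. □

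**LEMMA 2.2**

Let $F\ge0$ and $G$ be continuous on a compact set. Suppose that for each $x$ there is a zero $x_0$ of $F$ with $G(x)\le G(x_0)+c\sqrt{F(x)}$. Then, for $K>0$,

$$0\le\max(G-KF)-\max_{F=0}G\le c^2/(4K).$$

*Proof*

Use $c\sqrt F-KF\le c^2/(4K)$. □

**LEMMA 2.3**

Partition an orthogonal matrix $Z$ with square diagonal blocks, and let $Z_{\rm off}$ be its part outside these blocks. Let $Y$ be the block diagonal matrix of their orthogonal polar factors. Then $Y^TZ$ has symmetric diagonal blocks, and $\|Z-Y\|^2\le2\|Z_{\rm off}\|^2$. If there are two diagonal blocks, the two off-diagonal blocks have equal norm.

*Proof*

The singular values $\sigma$ of the diagonal blocks satisfy $\sum(1-\sigma)^2\le\sum(1-\sigma^2)=\|Z_{\rm off}\|^2$. The last claim follows by comparing row and column norms. □

A convex set has a *lift of order $r$* if it is a linear image of an affine section of the cone of positive semidefinite $r\times r$ matrices. A compact projection of a set defined by a linear matrix inequality of order $r$ has a lift of order $r+1$. We need two known results.

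**THEOREM 2.1** [8, theorem 2.4, remark 2.3 and corollary 2.6]

A compact convex set $\mathcal C$ with $0$ in its interior has a lift of order $r$ if and only if there are positive semidefinite $r\times r$ matrices $U(x),V(y)$ such that

$$1-x^Ty=\operatorname{tr}U(x)V(y)$$

for all $x\in\mathcal C$ and all $y$ in the polar $\mathcal C^\circ$.

**THEOREM 2.2** [3]

The cone of copositive $5\times5$ matrices has no lift of finite order.

*Convention on constants.* Let $0<\varepsilon<1$ be the target accuracy. A quantity is *moderate* if its size is at most $2^{\operatorname{poly}(n+\log(1/\varepsilon))}$. The construction has five large parameters, which will be chosen in the order

$$K_3,\quad\Gamma,\quad1/\eta,\quad K_2,\quad K_1.\tag{3}$$

Unless stated otherwise, $O(\cdot)$ hides a moderate constant. It may depend on parameters chosen earlier, but not on the one being chosen, on later ones, or on $\Theta$.

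## 3. A second projection

Let $k$ be a multiple of 4 exceeding a large absolute constant, and let $L\ge k^{18}$ be an integer. Put

$$h=k/2,\qquad p=k/4-1,\qquad R=h^9,\qquad\theta_i=\frac{(2i-1)\pi}{2h}.$$

Fix integers $s_1<\dots<s_h$ with

$$|s_i-(L-R\cos\theta_i)|\le1.\tag{4}$$

From now on, **$m$ consists of two copies of each $s_i$**. All sizes lie in $[L-R,L+R]$.

Define

$$f_l=((2L+l)I-T_0)^{-1}u\quad(1\le l\le p+1),\qquad\mathcal K=\operatorname{span}\{u,f_1,\dots,f_{p+1}\}.$$

Let $B$ be the compression of $T_0$ to $\mathcal K^\perp$, and let $b$ be the projection of $T_0u/\sqrt n$ onto $\mathcal K^\perp$. We number the coordinates of $\mathbb R^3$ by $0,1,2$.

**LEMMA 3.1**

We have $\dim\mathcal K=p+2$. In a suitable orthonormal basis of $\mathcal K^\perp$,

$$B=B_0\oplus B_1\oplus\dots\oplus B_p,\qquad b=0\oplus\beta_1e_0\oplus\dots\oplus\beta_pe_0.$$

Here $B_0=\operatorname{diag}(0,\dots,0,s_1,s_2)$ and $B_j=\operatorname{diag}(w_j,s_{2j+1},s_{2j+2})$. Each $\beta_j$ is positive with $1/\beta_j$ moderate. Consecutive terms of

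$$s_2<w_1<s_3<s_4<w_2<\dots<w_p<s_{2p+1}<s_{2p+2}$$

differ by at least 2.

*Proof*

Identify a function $f$ on $\{s_1,\dots,s_h\}$ with the vector equal to $f(s_i)$ on the blocks of size $s_i$. These vectors form a subspace $\mathcal S$ with squared norm $\sum2s_if(s_i)^2$. On it $T_0$ is multiplication by $s$, and $u$ is the constant 1. On $\mathcal S^\perp$, the eigenvalues of $T_0$ are the $s_i$, once each, and zeros. The vector $b$ has no component there.

Put $\psi(s)=\prod_l(2L+l-s)$ and $\chi(s)=\prod_i(s-s_i)$. Then $\mathcal K=\{g/\psi:\deg g\le p+1\}$, which has dimension $p+2$. For a polynomial $f$ of degree at most $h-1=2p+1$,

$$\sum_i f(s_i)/\chi'(s_i)=\text{the coefficient of }s^{h-1}\text{ in }f.\tag{5}$$

Hence the vectors $v_g=g\psi/(2s\chi')$ with $\deg g\le p-1$ are orthogonal to $\mathcal K$. By dimension they fill $\mathcal S\cap\mathcal K^\perp$. With $\nu_i=\psi(s_i)^2/(2s_i\chi'(s_i)^2)$,

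$$\|v_g\|^2=\sum\nu_ig(s_i)^2,\qquad v_g^TT_0v_g=\sum\nu_is_ig(s_i)^2.$$

The eigenvalues $w_j$ of $B$ on this space are therefore the zeros of the monic orthogonal polynomial of degree $p$ for the weights $\nu_i$. Dividing that polynomial by $s-w_j$ gives a $g$ for which $v_g$ is an eigenvector. By (5), $|v_g^TT_0u|=1$. Thus $1/\beta_j=\sqrt n\,\|v_g\|$ is moderate.

It remains to locate the $w_j$. In the rest of this proof, implied constants are absolute. The numbers $\cos(l\pi/2h)$, $0\le l\le2h$, are at least $h^{-2}$ apart. Also,

$$\prod_{l\ne i}|\cos\theta_i-\cos\theta_l|=h2^{1-h}/\sin\theta_i,$$

and $\psi(s_i)^2/s_i$ is independent of $i$ up to a factor $1+O(hR/L)$. After a common rescaling of the weights,

$$\nu_i=\frac2h\sin^2\theta_i\,(1+O(h^3/R)),\qquad x_i:=\frac{s_i-L}R=-\cos\theta_i+O(1/R).$$

Express the forms $\sum\nu_ig(x_i)^2$ and $\sum\nu_ix_ig(x_i)^2$ in the Chebyshev basis $U_0,\dots,U_{p-1}$. Without the error terms, their matrices are $I$ and the tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. On $[-1,1]$ we have $|U_a|\le h$ and $|U_a'|\le h^3$. The errors thus change both matrices by $O(h^6/R)=O(h^{-3})$ in norm, so

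$$(w_j-L)/R=-\cos(4j\pi/2h)+O(h^{-3}).$$

Since $\theta_{2j}<4j\pi/2h<\theta_{2j+1}$, the order and the gaps follow. □

For a symmetric matrix $C$ and a vector $c$ on $\mathcal K^\perp$, define

$$\Phi(C,c)=\max\{\operatorname{tr}CZBZ^T+2c^TZb:\ Z\text{ orthogonal}\}.$$

The next lemma uses the objective function to hold all of $\mathcal K$ fixed.

**LEMMA 3.2**

Let $C,c$ be moderate and extended by zero on $\mathcal K$. Put

$$G=C+(uc^T+cu^T)/\sqrt n+K_1\sum_lf_lf_l^T.$$

Then $2RW(G)=\Phi(C,c)+K_1\sum_lf_l^TT_0f_l+O(1/K_1)$.

*Proof*

Let $T=QT_0Q^T\in\mathcal T$ and $v=Q^Tf_l$. From $\|v\|=\|f_l\|$ and $v^Tu=f_l^Tu$ we obtain

$$f_l^T(T_0-T)f_l=(v-f_l)^T((2L+l)I-T_0)(v-f_l)\ge\|v-f_l\|^2.$$

Let $F(Q)$ be the sum of the left sides. It vanishes exactly when $Q=I_{\mathcal K}\oplus Z$. For such $Q$, the first two terms of $G$ contribute $\operatorname{tr}CZBZ^T+2c^TZb$.

The basis $u,f_1,\dots,f_{p+1}$ is rational with polynomial bit size, so its inverse Gram matrix is moderate. Hence $Q^T-I$ has norm $O(\sqrt{F(Q)})$ on $\mathcal K$. By lemma 2.3, $Q$ is within $O(\sqrt{F(Q)})$ of a zero of $F$. Apply lemma 2.2. □

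## 4. Quadratic programs inside the projected problem

Let $0=z_0<z_1<\dots<z_p$, and let $q\in\mathbb R^p$ satisfy $q_j=0$ or $|q_j|\ge1$ for each $j$. Assume that these data and the numbers $1/(z_j-z_{j-1})$ are moderate. Put

$$\gamma_{jl}=\frac{q_jq_l}{(z_l-z_j)(w_l-w_j)},\qquad\Psi(g)=\max_{\sigma\in[0,1]^p}\Big\{-\sum_jg_j\sigma_j^2-2\sum_{j<l}\gamma_{jl}\sigma_j\sigma_l\Big\}.\tag{6}$$

We show that $\Phi$ reproduces $\Psi(g)$ for $g\ge0$. In this section, blocks are those of lemma 3.1. Let $C_2=\bigoplus_{j=0}^pz_jI$, and write $\zeta_i$ and $\lambda_i$ for the diagonal entries of $C_2$ and $B$.

**LEMMA 4.1**

Let $C_1$ be symmetric and block diagonal, and let $C_1,c_1,c_0$ be moderate. For large $K$, the value $\Phi(K^2C_2+KC_1,\,Kc_1+c_0)$ equals

$$K^2\operatorname{tr}C_2B+\max_Y\Big\{K\big[\operatorname{tr}C_1YBY^T+2c_1^TYb\big]+2c_0^TYb+S(Y)\Big\}+O(1/K).\tag{7}$$

Here $Y$ ranges over block diagonal orthogonal matrices. With $y=Y^Tc_1$,

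$$S(Y)=\sum\frac{(y_ib_{i'}-y_{i'}b_i)^2}{(\zeta_i-\zeta_{i'})(\lambda_i-\lambda_{i'})},$$

where the sum is over coordinates $i<i'$ in different blocks.

*Proof*

Let $P_j$ project onto blocks $j,\dots,p$. The ordering in lemma 3.1 gives

$$\operatorname{tr}P_j(B-ZBZ^T)\ge\|P_jZ(I-P_j)\|^2.$$

We have $C_2=\sum_j(z_j-z_{j-1})P_j$. With $Y$ as in lemma 2.3, it follows that

$$\|Z-Y\|^2=O\big(\operatorname{tr}C_2(B-ZBZ^T)\big).$$

Comparing a maximizer $Z$ with $Y$ now gives $K^2\|Z-Y\|^2=O(K\|Z-Y\|)$. Thus $E=Y^TZ=I+O(1/K)$.

The skew part $\Omega$ of $E$ has zero diagonal blocks. Since $E+E^T-2I=-(E-I)(E-I)^T$, we have $E=I+\Omega+O(K^{-2})$. Conversely, every such $\Omega=O(1/K)$ occurs in an expansion of this form, by taking $E=\exp\Omega$.

The matrix $Y$ commutes with $C_2$, and the rows of $E$ are unit vectors. Hence

$$\operatorname{tr}C_2ZBZ^T=\sum_{i,i'}\zeta_i\lambda_{i'}E_{ii'}^2=\operatorname{tr}C_2B-\sum_{i<i'}(\zeta_i-\zeta_{i'})(\lambda_i-\lambda_{i'})\Omega_{ii'}^2+O(K^{-3}).$$

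The term with $C_1$ has no part linear in $\Omega$, because $\Omega B-B\Omega$ has zero diagonal blocks. So the objective at $Z$ exceeds that at $Y$ by

$$\sum_{i<i'}\Big[2K(y_ib_{i'}-y_{i'}b_i)\Omega_{ii'}-K^2(\zeta_i-\zeta_{i'})(\lambda_i-\lambda_{i'})\Omega_{ii'}^2\Big]+O(1/K).$$

The maximum of this sum is $S(Y)$, attained at some $\Omega=O(1/K)$. □

Each block of order three will carry one variable. The following function is a two-parameter version of the one in [5, lemma 4.1]. The parameter $\eta$ will let us adjust the coefficient of the square of that variable.

**LEMMA 4.2**

Let $0<\rho<1$, $\Delta=1/\rho-\rho$ and $0<\eta\le\rho/2$, with $1/\Delta$ and $1/\eta$ moderate. For an orthogonal $3\times3$ matrix $Y$, put $t=Y_{00}/\eta$ and

$$F(Y)=\operatorname{tr}\big(\operatorname{diag}(0,1,\eta^{-2})\,Y\operatorname{diag}(0,\rho,1/\rho)\,Y^T\big)-2t.$$

(a) $F\ge0$. On its zero set, $t$ ranges over exactly $[\rho,1/\rho]$, either sign of $Y_{20}$ is possible for each $t$, and

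$$(1-\eta^2)Y_{20}^2=(1-\eta^2\rho t)(1-\eta^2t/\rho),\tag{8}$$

$$\rho Y_{01}^2+Y_{02}^2/\rho=\rho+1/\rho-(1+\eta^2)t.\tag{9}$$

(b) For every $Y$, the numbers $Y_{00},Y_{20},Y_{01}^2,Y_{02}^2$ are within $O(\sqrt{F(Y)})$ of their values at some zero of $F$. This constant may depend on $\eta$.

*Proof*

Negating the last column changes none of these quantities, so assume $\det Y=1$. Write $x=Y_{11}$ and $y=Y_{12}$. Then $Y_{00}=xY_{22}-yY_{21}$, and

$$F=\rho\big(x-Y_{22}/(\eta\rho)\big)^2+\rho^{-1}\big(y+\rho Y_{21}/\eta\big)^2.$$

At a zero, therefore,

$$Y_{22}=\eta\rho x,\qquad Y_{21}=-\eta y/\rho,\qquad t=\rho x^2+y^2/\rho.\tag{10}$$

Rows 1 and 2 give $Y_{10}^2=1-x^2-y^2$ and $Y_{20}^2=1-\eta^2((\rho+1/\rho)t-x^2-y^2)$. Substitution in $\eta^2t^2+Y_{10}^2+Y_{20}^2=1$ yields (8) and

$$(1-\eta^2)Y_{10}^2=\eta^2(t-\rho)(1/\rho-t).\tag{11}$$

Thus $t\in[\rho,1/\rho]$. Columns 1 and 2 give (9).

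Conversely, given such a $t$, take

$$x^2=\frac{(1/\rho-t)(1-\eta^2t/\rho)}{\Delta(1-\eta^2)},\qquad y^2=\frac{(t-\rho)(1-\eta^2\rho t)}{\Delta(1-\eta^2)}.$$

The $2\times2$ corner defined by (10) has determinant $\eta t\le1$ and squared norm $1+\eta^2t^2$. Its singular values are $1$ and $\eta t$, so it extends to a rotation with $Y_{00}=\eta t$. Negating both row 0 and column 0 reverses $Y_{20}$. This proves (a).

For general $Y$, equations (10), and hence (8), (9) and (11), hold up to $O(\sqrt F)$. By (11), $t$ is within $O(\sqrt F)$ of the interval. Take a zero with the nearest value of $t$ and the same sign of $Y_{20}$. The right side of (8) is at least $9/16$ on the interval, which controls $Y_{20}$. Equation (9) and $Y_{01}^2+Y_{02}^2=1-\eta^2t^2$ control the two squares. □

**THEOREM 4.1**

Let $g\ge0$ range over a moderately bounded set. There are a matrix $C$ and an affine map $c(g)$, both zero on block 0, and an affine function $\ell(g)$ such that

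$$\Phi(C,c(g))=\Psi(g)+\ell(g)+O(\eta^2)+O(1/K_2).$$

*Proof*

Write $B_j=w_jI+\omega_j\operatorname{diag}(0,\rho_j,1/\rho_j)$ with $\omega_j>0$ and $0<\rho_j<1$. Put $\Delta_j=1/\rho_j-\rho_j$ and $\kappa_j=|q_j|/\Delta_j$. We apply lemma 4.1 with $K=K_2$. On block 0, and on blocks with $q_j=0$, let $C_1,c_1,c_0$ vanish. On the other blocks take

$$C_1=-(\kappa_j/\omega_j)\operatorname{diag}(0,1,\eta^{-2}),\qquad c_1=\kappa_je_0/(\eta\beta_j).$$

Let $F_j,t_j$ be the quantities of lemma 4.2 for the block $Y_j$ of $Y$. The square bracket in (7) is a constant minus $\sum\kappa_jF_j$. Expanding the squares in $S$ gives

$$S(Y)=-2\sum_{j<l}\frac{\kappa_jt_j\,\kappa_lt_l}{(z_l-z_j)(w_l-w_j)}+\sum_j\frac{\kappa_j^2}{\eta^2\beta_j^2}\sum_{a=0}^2\varphi_j((B_j)_{aa})\,(Y_j)_{0a}^2,\tag{12}$$

where

$$\varphi_j(x)=\sum_{1\le l\le p,\ l\ne j}\frac{\beta_l^2}{(z_j-z_l)(x-w_l)}.$$

We shall use only coordinates 0 and 2 of each block of $c_0$. By lemmas 2.2 and 4.2(b), we may then impose $F_j=0$ whenever $q_j\ne0$, at a cost $O(1/K_2)$. Parametrize the interval of $t_j$ by $\sigma_j\in[0,1]$, oriented so that $\kappa_jt_j=q_j\sigma_j+\text{const}$.

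Every summand of $\varphi_j$ is convex on $[w_j,s_{2j+2}]$. Let $\bar\varphi_j$ be the affine function agreeing with $\varphi_j$ at $s_{2j+1}$ and $s_{2j+2}$. By (9), its contribution to (12) is affine in $t_j$. The difference contributes

$$(\kappa_j/\beta_j)^2\,(\varphi_j-\bar\varphi_j)(w_j)\,t_j^2,$$

and this coefficient is nonnegative by convexity. Hence

$$S=-2\sum_{j<l}\gamma_{jl}\sigma_j\sigma_l+\sum_j\mu_j\sigma_j^2+(\text{affine in }\sigma),$$

where $\mu_j\ge0$ does not depend on $\eta$.

Choose $c_0$ so that block $j$ contributes to $2c_0^TYb$ the amount

$$\xi_j\sqrt{1-\eta^2}\,(Y_j)_{20}+\xi_j'(Y_j)_{00},\qquad\xi_j=\frac{8(g_j+\mu_j)}{\eta^4\Delta_j^4}\ge0.$$

At a maximum we may take $(Y_j)_{20}>0$. By (8),

$$\sqrt{1-\eta^2}\,(Y_j)_{20}=1-\tfrac12\eta^2(\rho_j+1/\rho_j)t_j-\tfrac18\eta^4\Delta_j^2t_j^2+O(\eta^6).$$

The term with $\xi_j$ is thus $-(g_j+\mu_j)\sigma_j^2+O(\eta^2)$, plus an affine function of $\sigma_j$ with coefficients affine in $g_j$. Choose $\xi_j'$ to cancel the total linear term in $\sigma_j$. Both $\xi_j'$ and the remaining constant are affine in $g$, and what is left is the objective in (6). Indices with $q_j=0$ contribute zero to that maximum, since $g_j\ge0$. □

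## 5. Prescribing the quadratic form

The coefficients $\gamma_{jl}$ have a special form, and the $w_j$ are already fixed. We gain freedom by forcing groups of variables to be equal. For vectors with disjoint supports, write

$$[x,y]=\sum_{i\ne j}\frac{x_iy_j}{w_j-w_i}.$$

Given a positive integer $H$, put $P=H^2$, $W=2R$ and $U=7P^2W^{2P}$. Let $r$ be the least integer with $4^r\ge12U^2W$, so that $r>P$. Assume

$$p\ge10Hr(1+\log_2W).\tag{13}$$

**LEMMA 5.1**

There are sets $I_1<\dots<I_H$, each of $r$ consecutive indices, with the following property. For any numbers $J_{\alpha\alpha'}\in[-1,1]$ there are moderate vectors $q^\alpha$ supported on $I_\alpha$, with $|q^\alpha_j|\ge1$ there, such that

$$[q^\alpha,q^{\alpha'}]=J_{\alpha\alpha'}\qquad(\alpha<\alpha'),\tag{14}$$

$$q_j^\alpha\sum_{i\in I_\alpha,\ i<j}\frac{q_i^\alpha}{w_j-w_i}\le-1\qquad(j\in I_\alpha,\ j\ne\min I_\alpha).\tag{15}$$

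*Proof*

Cut the $w_j$ into runs of $r$ consecutive points. By (13), at least $9H$ runs have diameters in one dyadic interval $(D/2,D]$, where $D\le2W$. Keep every ninth of these. This gives $H$ runs of diameter at most $D$, at mutual distance at least $4D$.

We take $q^\alpha=a^\alpha+v^\alpha$, where

$$a_i^\alpha=2UD^r\prod_{l\in I_\alpha\setminus\{i\}}(w_i-w_l)^{-1}\qquad(i\in I_\alpha).$$

The vector $v^\alpha$ will have at most $H$ nonzero entries and satisfy $1\le\|v^\alpha\|_1\le U$.

We first show that any such choice satisfies (15). Number $I_\alpha$ by $1,\dots,r$. Then $a_j^\alpha$ has sign $(-1)^{r-j}$ and size at least $2U$. The sum $\sum_{i<j}a_i^\alpha/(w_j-w_i)$ is the divided difference at $w_1,\dots,w_{j-1}$ of

$$(-1)^{r-j+1}\,2UD^r\,(w_j-x)^{-1}\prod_{l=j}^r(w_l-x)^{-1}.$$

All derivatives of the $r-j+2$ factors are positive for $x<w_j$. By the mean value theorem for divided differences, the sum has sign $(-1)^{r-j+1}$ and size at least

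$$2UD^rD^{-(r-j+2)-(j-2)}=2U.$$

Adding $v^\alpha$ changes each factor in (15) by at most $U$. So (15) holds, and $|q_j^\alpha|\ge1$.

Next, $a^\alpha$ has little effect on other groups. Partial fractions give

$$\Big|\sum_i\frac{a_i^\alpha}{x-w_i}\Big|=\frac{2UD^r}{\prod_{i\in I_\alpha}|x-w_i|}\le2U4^{-r}\tag{16}$$

at every point $x$ of another group. Also, $[a^\alpha,a^{\alpha'}]$ is $(2UD^r)^2$ times a divided difference of $1/(y-x)$ of order $r-1$ in each variable. Therefore

$$|[a^\alpha,a^{\alpha'}]|\le(2UD^r)^2\binom{2r-2}{r-1}(4D)^{1-2r}\le8U^2W4^{-r}.\tag{17}$$

We now construct the $v^{\alpha'}$ in increasing order. Put $v^{\alpha'}=e+x$, where $e$ is the unit vector at the last index of $I_{\alpha'}$ and $x$ is supported on its first $P$ indices. Equations (14) become

$$\frac{[q^\alpha,x]}{\|v^\alpha\|_1}=\frac{J_{\alpha\alpha'}-[q^\alpha,a^{\alpha'}+e]}{\|v^\alpha\|_1}\qquad(\alpha<\alpha').\tag{18}$$

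By (16) and (17), each right side has size at most 3. Let $E$ be the coefficient matrix of this system.

For any $\lambda$, the vector $v=\sum_\alpha\lambda_\alpha v^\alpha/\|v^\alpha\|_1$ has at most $P$ nonzero entries, and $\|v\|_1=\|\lambda\|_1$. Up to sign, the inverse of a square Cauchy matrix $(1/(x_i-y_j))$ has entries [12]

$$\frac{\prod_l(x_l-y_j)(x_i-y_l)}{(x_i-y_j)\prod_{l\ne i}(x_i-x_l)\prod_{l\ne j}(y_j-y_l)}.$$

For order at most $P$ and mutual distances in $[1,W]$, these have size at most $W^{2P}$. Hence $|[v,e_j]|\ge(7/U)\|\lambda\|_1$ for one of the first $P$ indices $j$ of $I_{\alpha'}$. With (16), this gives

$$\|E^T\lambda\|_\infty\ge(7/U-2U4^{-r})\|\lambda\|_1\ge(6/U)\|\lambda\|_1.$$

By linear programming duality, (18) has a solution with $\|x\|_1\le U/2$. A basic solution of least $\ell_1$ norm has at most $H-1$ nonzero entries. This completes the induction. □

Let $\mathcal Q_N$ be the set of symmetric $N\times N$ matrices with entries in $[-1,1]$.

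**THEOREM 5.1**

Assume (13) with $H=N(N+1)/2$. There are $q,z$ as in section 4 and an affine map $g(\Theta)$ such that, on $\mathcal Q_N$, we have $g(\Theta)\ge0$ and

$$\Psi(g(\Theta))=\operatorname{box}(\Theta)+O(1/K_3)+O(1/\Gamma).$$

*Proof*

We first move all dependence on $\Theta$ to the diagonal. In variables $y_{ij}\in[0,1]$, $i\le j$, consider

$$\sum_i\Theta_{ii}y_{ii}^2+\sum_{i<j}\Theta_{ij}(4y_{ij}^2-y_{ii}^2-y_{jj}^2)-K_3\sum_{i<j}(2y_{ij}-y_{ii}-y_{jj})^2.$$

By lemma 2.2, its maximum is $\operatorname{box}(\Theta)+O(1/K_3)$. After renumbering the variables, this function is

$$\sum_{\alpha=1}^Hd_\alpha(\Theta)y_\alpha^2-2\sum_{\alpha<\alpha'}E_{\alpha\alpha'}y_\alpha y_{\alpha'},\tag{19}$$

with $d_\alpha$ affine and $E$ independent of $\Theta$.

Choose $\tau\ge1$ so that $J_{\alpha\alpha'}=(\alpha'-\alpha)E_{\alpha\alpha'}/\tau^2$ lies in $[-1,1]$. Apply lemma 5.1 and set $q=\tau\sum q^\alpha$. At the $l$th index of $I_\alpha$, put $z=\alpha+\Gamma^{l-r-1}$. Fill in the other $z_j$ in increasing order, evenly spaced within each gap. By (14),

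$$\sum_{i\in I_\alpha,\,j\in I_{\alpha'}}\gamma_{ij}=E_{\alpha\alpha'}+O(1/\Gamma),\tag{20}$$

and each summand is $O(1)$.

Set $g_i=0$ outside the groups, and

$$g_i=-\sum_{j\in I_\alpha\setminus\{i\}}\gamma_{ij}-d_\alpha(\Theta)/r\qquad(i\in I_\alpha).$$

The terms of (6) inside group $\alpha$ then sum to

$$D_\alpha(\sigma)+\frac{d_\alpha}r\sum_{i\in I_\alpha}\sigma_i^2,\qquad\text{where }D_\alpha(\sigma)=\sum_{i<j\text{ in }I_\alpha}\gamma_{ij}(\sigma_i-\sigma_j)^2.$$

Number the group by $1,\dots,r$, and put $\delta_l=\Gamma^{(r+1-l)/2}(\sigma_l-\sigma_{l-1})$ for $l\ge2$. For $i<j$,

$$(\sigma_j-\sigma_i)/\sqrt{z_j-z_i}=\delta_j+O(\Gamma^{-1/2})\|\delta\|.$$

By (15), for large $\Gamma$,

$$D_\alpha=\sum_{j\ge2}\delta_j^2\,q_j\sum_{i<j}\frac{q_i}{w_j-w_i}+O(\Gamma^{-1/2})\|\delta\|^2\le-\frac\Gamma2\sum_{l\ge2}(\sigma_l-\sigma_{l-1})^2.$$

Taking $\sigma$ to be a unit coordinate vector shows that $g_i\ge\Gamma/2-d_\alpha/r\ge0$.

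Apply lemma 2.2 with $F=-\sum_\alpha D_\alpha/\Gamma$ and $K=\Gamma$. At a cost $O(1/\Gamma)$, we may take $\sigma$ constant on each group. By (20), the objective is then (19) up to $O(1/\Gamma)$. □

## 6. Graphs on which diagonal perturbations gain nothing

The matrix $G$ of lemma 3.2 may have negative entries and a nonzero diagonal. We remove both defects and, at the same time, make $d=0$ optimal in (2).

**LEMMA 6.1**

Let $\mathcal V$ be a subspace of dimension $k-2$ containing $u$. Let $G$ range over a bounded set of symmetric matrices with range in $\mathcal V$. There is an affine map $G\mapsto A\in\mathcal A$ such that

$$RW^*(A)=RW(A)=RW(G)+\text{const}.$$

*Proof*

Our sizes satisfy

$$n-(k-2)(m_1+1)\ge2L-2kR-k\ge2k.\tag{21}$$

Since $n$ is even, the nodes can be split into $k-2$ classes of even sizes $n_a\ge m_1$. Let $u^a$ be the normalized indicator of class $a$. Obtain $v^a$ from $u^a$ by negating half of its nonzero entries.

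After an orthogonal change of coordinates fixing $u$, we may assume that the $u^a$ span $\mathcal V$. Adding a multiple of $uu^T$ to $G$ changes $RW$ by a constant. So we may also assume that $G_{aa'}:=(u^a)^TGu^{a'}\ge1$ for all $a,a'$. Put

$$A=G-\sum_aG_{aa}v^a(v^a)^T.$$

Entries within one half of a class are zero, and all other entries are positive. Thus $A\in\mathcal A$.

Every $T\in\mathcal T$ is positive semidefinite, so $RW(A)\le RW(G)$. Let $T$ maximize $\operatorname{tr}GT$. The space $\ker T\cap\mathcal V^\perp$ has dimension at least $n-2k\ge k$. After rotating $\mathcal V^\perp$, we may assume that $Tv^a=0$ for all $a$.

Let $\mathcal W$ be the orthogonal complement of all $u^a$ and $v^a$. Write $T_{\mathcal V}$ and $T_{\mathcal W}$ for the compressions of $T$. Orthogonal transformations of $\mathcal W$ preserve $\mathcal T$. Averaging over $\pm I_{\mathcal W}$ shows that $T_{\mathcal V}\oplus0\oplus T_{\mathcal W}$ lies in $\operatorname{conv}\mathcal T$.

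Let $P_a$ project onto the vectors of $\mathcal W$ supported on class $a$, and put $t_a=(u^a)^TTu^a\in[0,m_1]$. The matrix

$$T'=\sum_a\frac{n_a-t_a}{n_a-2}P_a$$

has eigenvalues in $[0,2]$. Its trace is $n-\sum t_a=\operatorname{tr}T_{\mathcal W}$, which is at least $2k$ by (21). Since $T_{\mathcal W}$ is positive semidefinite of rank at most $k$, its $j$ largest eigenvalues sum to at least $2j$ for $j\le k$. Its spectrum therefore majorizes that of $T'$, so $T'$ is a convex combination of orthogonal conjugates of $T_{\mathcal W}$.

It follows that $\bar T=T_{\mathcal V}\oplus0\oplus T'$ lies in $\operatorname{conv}\mathcal T$. Its diagonal entries on class $a$ are $t_a/n_a+(n_a-t_a)/n_a=1$. For $u^Td=0$ we conclude that

$$2RW(A+\operatorname{diag}(d))\ge\operatorname{tr}(A+\operatorname{diag}(d))\bar T=\operatorname{tr}GT=2RW(G).\qquad□$$

## 7. Limits of the projected bounds

**THEOREM 7.1**

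There is an absolute constant $c_*$ with the following property. Let $N\ge1$, let $k\ge c_*N^7$ be a multiple of 4, let $L\ge k^{18}$ be an integer, and let $m$ be given by (4). For every $0<\varepsilon<1$ there are rational affine maps $A_\varepsilon:\mathcal Q_N\to\mathcal A$ and $\ell_\varepsilon:\mathcal Q_N\to\mathbb R$ such that

$$\big|f(A_\varepsilon(\Theta))-\ell_\varepsilon(\Theta)-\operatorname{box}(\Theta)\big|\le\varepsilon\qquad(\Theta\in\mathcal Q_N)$$

for both $f=RW$ and $f=RW^*$. The maps can be computed in time polynomial in $n$ and $\log(1/\varepsilon)$.

*Proof*

For $H=N(N+1)/2$, the right side of (13) is at most an absolute constant times $N^6\log^2k$. So (13) holds for large $c_*$.

Apply theorem 5.1, theorem 4.1 and lemma 3.2 in turn. Choose the parameters in the order (3), so that each of the five errors is at most $\varepsilon/10$. The resulting $G$ is affine in $\Theta$. Its range lies in the sum of $\mathcal K$ and blocks $1,\dots,p$, which has dimension $(p+2)+3p=k-2$. Apply lemma 6.1 to $2G$. This proves the estimate with real coefficients and error $\varepsilon/2$.

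Each parameter only has to exceed a moderate threshold determined by its predecessors. As there are five, all of them are moderate.

The $w_j$ are separated zeros of a rational polynomial of polynomial bit size, and lemma 3.1 gives the eigenvectors explicitly. In lemma 5.1, use rational approximations to the $w_j$ and round each $x$ before constructing the next one. The induction has slack in its norm bound, and polynomially many digits make the error in (14) as small as required.

The other steps use explicit formulas and changes of orthonormal basis, which can be evaluated to polynomially many digits in polynomial time. Both bounds are Lipschitz with constant at most $n$. Rounding the final coefficients, while keeping zero entries zero, therefore adds at most $\varepsilon/2$. The other entries are at least $1/n$ before rounding, so they stay positive. □

**COROLLARY 7.1**

Fix $\delta>0$. Given sizes $m$ and a graph with nonnegative integer weights written in binary, it is NP-hard to find a number in

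$$[RW^*(A)-1,\ RW(A)+1].$$

This remains true if $k\le n^\delta$ and $m_1-m_k\le n^\delta$.

*Proof*

Let $\Theta$ be $1/N$ times the Laplacian of a simple graph on $N$ nodes. By convexity, $N\operatorname{box}(\Theta)$ is the size of a maximum cut, which is NP-hard to compute [7].

Apply theorem 7.1 with the least admissible $k$, with $\varepsilon=1/(8N)$, and with $L=k^a$ for a fixed integer $a\ge\max(18,9/\delta)$. Then $n$ is polynomial in $N$, and both $k$ and $m_1-m_k$ are at most $k^9\le n^\delta$. Multiply the weights by a common denominator that is at least $8N$. Both bounds are positively homogeneous, so a number in the stated interval determines the maximum cut within $1/4$. □

To exclude semidefinite representations, we let $\varepsilon$ tend to zero with $m$ fixed. The next lemma is the analogue for convex bodies of the lower semicontinuity of positive semidefinite rank [6]. The idea of rescaling a factorization is due to Briët, Dadush and Pokutta [4].

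**LEMMA 7.1**

Suppose that compact convex sets $\mathcal C_i$ have lifts of order $r$ and converge in Hausdorff distance to a compact convex set $\mathcal C$ with nonempty interior. Then $\mathcal C$ has a lift of finite order.

*Proof*

Translate an interior point of $\mathcal C$ to the origin, increasing $r$ by one if necessary. After dilations tending to 1, we have $\mathcal C\subseteq\mathcal C_i\subseteq(1+\varepsilon_i)\mathcal C$ with $\varepsilon_i\to0$. Theorem 2.1 gives factorizations

$$1+\varepsilon_i-x^Ty=\operatorname{tr}U_i(x)V_i(y)\qquad(x\in\mathcal C,\ y\in\mathcal C^\circ).$$

The left sides have a common upper bound $c$.

For each $i$, take such a factorization of least order. The ranges of the $U_i(x)$ span the whole space, and so do those of the $V_i(y)$, since otherwise we could compress. Some average of the $V_i(y)$ is thus positive definite, so the $U_i(x)$ are bounded.

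Let $\bar U$ maximize the determinant on their closed convex hull. It is positive definite, and a congruence makes $\bar U=I$. First-order optimality gives $\operatorname{tr}U_i(x)\le r$. Moreover, $\operatorname{tr}V_i(y)=\operatorname{tr}\bar UV_i(y)\le c$.

Pad all matrices to order $r$. By Tychonoff's theorem, the pairs $(U_i,V_i)$ have a cluster point under pointwise convergence. It factors $1-x^Ty$, and theorem 2.1 applies. □

**COROLLARY 7.2**

Let $k\ge5^7c_*$ be a multiple of 4, let $L\ge k^{18}$ be an integer, and let $m$ be given by (4). Then no continuous function $f$ on $\mathcal A$ with $RW^*\le f\le RW$ has a semidefinite representation. In particular, neither $RW$ nor $RW^*$ has one.

*Proof*

Suppose that $f$ has one, and apply theorem 7.1 with $N=5$. The compact convex sets

$$\mathcal C_\varepsilon=\{(\Theta,\lambda):\ \Theta\in\mathcal Q_5,\ f(A_\varepsilon(\Theta))-\ell_\varepsilon(\Theta)\le\lambda\le30\}$$

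arise from this representation by an affine substitution and a fixed number of linear inequalities. They therefore have lifts of an order independent of $\varepsilon$.

As $\varepsilon\to0$, they converge to

$$\mathcal C=\{(\Theta,\lambda):\ \Theta\in\mathcal Q_5,\ \operatorname{box}(\Theta)\le\lambda\le30\}.$$

This set has nonempty interior because $\operatorname{box}\le25$. By lemma 7.1 it has a lift. So does its section $\lambda=0$ and, by homogenization, the cone generated by that section.

The section consists of those $\Theta\in\mathcal Q_5$ for which $-\Theta$ is copositive. This contradicts theorem 2.2. □

## 8. Summary and conclusions

For the nearly equal sizes (4), the relaxation of Rendl and Wolkowicz reproduces the maximization of any quadratic form over a box whose dimension is a fixed power of $k$ (theorem 7.1). As a result:

- the value is NP-hard to compute for variable $k$ and weights written in binary (corollary 7.1);
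- for these sizes and large $k$, no semidefinite program of any size represents it (corollary 7.2).

Both statements also apply to the bound with the best diagonal perturbation. The exact formulas of [13] thus have no semidefinite extension to all block sizes.

These results concern the values (1) and (2) and the values between them. They do not exclude good bounds based on other relaxations. Our edge weights are very large, so we claim neither strong NP-hardness nor hardness for unweighted graphs. The number of blocks in corollary 7.2 is also very large, and we do not know whether a semidefinite representation always exists for $k=3$.
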